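\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newcommand{\cH}{\mathcal H}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cN}{\mathcal N}
\newcommand{\cM}{\mathcal M}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1}}
\newcommand{\cqd}{\hfill$\square$\medskip}

\begin{document}

\begin{center}
{\Large Global stabilization of the Cahn-Hilliard type system at fixed mass by finitely many localized heaters and sensors}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent Abstract. We study the conserved phase field system with the quartic double-well potential in a smooth bounded domain of dimension at most three. Barbu, Colli, Gilardi and Marinoschi stabilized its almost constant stationary solutions locally, by a state feedback acting on both equations. We show that every stationary solution can be stabilized, at any prescribed exponential rate and from every initial state with the same mass, by acting on the heat equation only. The control combines finitely many profiles supported in an arbitrary open set. A switching law computes it from finitely many weighted averages of the temperature and of the order parameter, taken at discrete times in a second arbitrary open set. The profiles and the weights depend on the target and on the rate. In the dual norm of $H^1$, the constant in the decay estimate does not depend on the initial state.

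\section{Introduction}

Phase separation in a binary mixture of variable temperature is described by the conserved phase field system of Caginalp \cite{Cag}. With a heat source $u$, it reads
\begin{align}
&(\theta+l_0\varphi)_t-\Delta\theta=u &&\text{in }(0,\infty)\times\Omega,\label{e1}\\
&\varphi_t-\Delta\mu=0,\qquad \mu=-\nu\Delta\varphi+F'(\varphi)-\gamma_0\theta &&\text{in }(0,\infty)\times\Omega,\label{e2}\\
&\partial_{\mathbf n}\theta=\partial_{\mathbf n}\varphi=\partial_{\mathbf n}\mu=0 &&\text{on }(0,\infty)\times\Gamma,\label{e3}\\
&\varphi(0)=\varphi_0,\qquad\theta(0)=\theta_0 &&\text{in }\Omega.\label{e4}
\end{align}
Here $\theta$ is the temperature, $\varphi$ the order parameter and $\mu$ the chemical potential. The constants $\nu,l_0,\gamma_0$ are positive and $F(\varphi)=(\varphi^2-1)^2/4$. The domain $\Omega\subset\mathbb R^d$, $d\le3$, is bounded and connected, and its boundary $\Gamma$ is of class $C^\infty$. A stationary solution $(\varphi_\infty,\theta_\infty)$ for $u=0$ consists of a constant $\theta_\infty$ and a smooth solution of $-\nu\Delta\varphi_\infty+F'(\varphi_\infty)=\mathrm{const}$ with the Neumann condition.

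Barbu, Colli, Gilardi and Marinoschi \cite[Theorem 1.1]{BCGM} placed a control in each of the two evolution equations, both supported in a given open set. They obtained local exponential stabilization in $H^1\times H^{1/2}$, at some positive rate, provided that $\|\nabla\varphi_\infty\|_{L^\infty}+\|\Delta\varphi_\infty\|_{L^\infty}$ is small. Their Riccati feedback needs the state in all of $\Omega$. Marinoschi treated the logarithmic potential and the viscous system \cite{M1,M2}, and a linearized system is stabilized through the boundary heat flux in \cite{CGM}.

For large data, the closest work is that of Azmi, Fritz and Rodrigues \cite{AFR}. They prove semiglobal stabilization to trajectories at any rate, with actuators that enter both equations and are distributed over the whole domain. The output feedback of \cite{EFKR} for the isothermal equation also uses distributed actuators and measurements. Global controllability of the isothermal equation on a torus is proved in \cite{HMT}, with the help of Fourier modes acting everywhere. Controllability of nonconserved phase field models by one force is studied in \cite{ABDK,GP}.

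We remove from the theorem of \cite{BCGM} the smallness of the target's derivatives, the smallness of the initial deviation and the control in the phase equation. We also prescribe the rate and replace the knowledge of the state by finitely many local readings. To our knowledge, global stabilization of \eqref{e1}--\eqref{e4} by heat sources alone, from localized measurements, is new.

\subsection{Main result}

\subparagraph{Functional framework.}
We set $H=L^2(\Omega)$, $V=H^1(\Omega)$ and $\overline f=|\Omega|^{-1}\langle f,1\rangle$ for $f\in V'$. Solutions are understood as in Lemma A1 in the Appendix. Since $\overline\varphi$ is conserved whatever $u$ is, the condition
\begin{equation}\label{mass}
\overline{\varphi_0}=\overline{\varphi_\infty}=:m
\end{equation}
is necessary for convergence to the target.

Let $\omega,\omega'\subset\Omega$ be nonempty open sets. Given \emph{heaters} $b_1,\dots,b_I\in C_c^\infty(\omega)$ and \emph{sensors} $c_1,\dots,c_J\in C_c^\infty(\omega')$, the control and the readings are
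\begin{equation}\label{io}
u(t)=\sum_{i=1}^Iu_i(t)\,b_i,\qquad
\big(\langle\varphi(t),c_j\rangle,\ \langle\theta(t),c_j\rangle\big)_{1\le j\le J}.
\end{equation}
A \emph{sampled output feedback} takes a reading at $t=0$ and further readings at least one time unit apart. After each reading, and using only the readings made so far, it selects the next reading time and bounded inputs $u_i$ up to that time. The closed loop system is thus a succession of open loop problems, and it has exactly one solution.

\head{Theorem 1.1.} \textit{Let $(\varphi_\infty,\theta_\infty)$ be any stationary solution and let $\kappa>0$. There exist finitely many heaters in $\omega$, finitely many sensors in $\omega'$, a sampled output feedback and a constant $C$ with the following property. For all $(\varphi_0,\theta_0)\in V'\times V'$ satisfying \eqref{mass} and all $t\ge0$,}
\begin{equation}\label{weak}
\begin{split}
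&\|\varphi(t)-\varphi_\infty\|_{V'}+\|\theta(t)-\theta_\infty\|_{V'}+\|u(t)\|_H\\
&\qquad\le Ce^{-\kappa t}\big(\|\varphi_0-\varphi_\infty\|_{V'}+\|\theta_0-\theta_\infty\|_{V'}\big).
\end{split}
\end{equation}
\textit{If moreover $\|\varphi_0\|_{H^1}+\|\theta_0\|_{H^{1/2}}\le R$, then, for the same feedback,}
\begin{equation}\label{strong}
\|\varphi(t)-\varphi_\infty\|_{H^1}+\|\theta(t)-\theta_\infty\|_{H^{1/2}}
\le C_Re^{-\kappa t}\big(\|\varphi_0-\varphi_\infty\|_{H^1}+\|\theta_0-\theta_\infty\|_{H^{1/2}}\big).
\end{equation}

The feedback, described in Section 4, switches between two routines according to the size of the last reading. Our proof gives no explicit bound on $I$, $J$ or $C$. For a linear static state feedback, as in \cite{BCGM}, we obtain a local statement along the way.

\head{Theorem 1.2.} \textit{For every stationary solution and every $\kappa>0$ there are $\rho>0$ and a bounded linear operator $\mathcal K$ from $V'\times V'$ to a finite dimensional subspace of $C_c^\infty(\omega)$ such that the following holds. If $u=\mathcal K(\varphi-\varphi_\infty,\theta-\theta_\infty)$, if \eqref{mass} holds and if $\|\varphi_0-\varphi_\infty\|_{V'}+\|\theta_0-\theta_\infty\|_{V'}\le\rho$, then the closed loop system has a unique solution, for which both conclusions of Theorem 1.1 are valid.}

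\subsection{Preliminaries and plan of the paper}

As in \cite{BCGM}, we put $\alpha_0=\sqrt{\gamma_0/l_0}$, $\gamma=\sqrt{\gamma_0l_0}$, $\sigma=\alpha_0(\theta+l_0\varphi)$, and we rename $\alpha_0u$ as $u$. Let $A=-\Delta$ with the Neumann condition, with domain $D(A)\subset H^2(\Omega)$, also regarded as an operator from $V$ to $V'$. The state $X=(\varphi,\sigma)$ solves
\begin{equation}\label{sys}
\begin{gathered}
\varphi_t+A\mu=0,\qquad \sigma_t+A\vartheta=u,\\
\vartheta=\sigma-\gamma\varphi,\qquad \mu=\nu A\varphi+\varphi^3-\varphi-\gamma\vartheta .
\end{gathered}
\end{equation}
The target is denoted by $X_\infty$. Solutions with $u=0$ are called \emph{free}, and $S(t)$ is their semigroup.

The proof is an instance of Coron's return method \cite{Cor}. Along a trajectory on which $|\varphi|$ is large on most of the space-time cylinder, the cubic term suppresses all perturbations of $\varphi$. Perturbations of $\sigma$, of any size, then behave like solutions of the linear heat equation. The steps are as follows.

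(i) We prove this comparison and design a linear sampled feedback that works as long as the readings stay small (Section 2).

(ii) We use the Borsuk--Ulam theorem to construct trajectories that are large until the last moment and yet end near a fixed state (Propositions 3.1 and 3.2).

(iii) We show that an oscillating temperature, stored in that final state, carries the system close to the target (Proposition 3.3).

(iv) We combine the two resulting routines (Section 4).

\subparagraph{Notation.}
We write $Q=(0,T)\times\Omega$ and $\Pi f=f-\overline f$. The zero mean solution of $Ag=\Pi f$ is $g=\cN f$. The space $V'$ carries the scalar product $(f,g)_*=\langle f,\cN g\rangle+\overline f\,\overline g$, for which $A$ is self-adjoint. The symbols $(\cdot,\cdot)_*$ and $\|\cdot\|_*$ are also used in $\cH=V'\times V'$, and $\cH_m=\{X\in\cH:\overline\varphi=m\}$. Constants $C$ may change from line to line, while $C_0,C_1,C_2$ are fixed.

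\subparagraph{Tools.}
For $y\in V$ with $\overline y=0$ we have
\begin{equation}\label{interp}
\|y\|_H^2\le\|y\|_*\|\nabla y\|_H\le\frac\nu2\|\nabla y\|_H^2+a\|y\|_*^2,\qquad a:=\frac1{2\nu}.
\end{equation}
If $\zeta_t+A\zeta=Af$ and $\zeta(0)=0$, testing by $\cN\zeta$ gives
\begin{equation}\label{heat}
\|\zeta(t)\|_*^2+\int_0^t\|\zeta\|_H^2\le\int_0^t\|f\|_H^2 .
\end{equation}
Finally,
\begin{equation}\label{uc}
\text{if $f\in H$ is analytic in $\Omega$ and $(b,f)_*=0$ for all $b\in C_c^\infty(\omega)$, then $f=0$.}
\end{equation}
Indeed, the analytic function $\cN f+\overline f/|\Omega|$ vanishes in $\omega$, hence in $\Omega$. Taking its mean and its Laplacian gives $f=0$.

\section{Stabilization by a linear feedback}

\subsection{Comparison of two solutions}

We say that $\widetilde X$ is a solution with control $\widetilde u$ and \emph{residual} $r\in L^{4/3}(0,T;H)$ if it has the regularity \eqref{reg} and
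\[
\cN\widetilde\varphi_t+\Pi\widetilde\mu=\Pi r,\qquad \widetilde\sigma_t+A\widetilde\vartheta=\widetilde u,
\]
where $\widetilde\mu,\widetilde\vartheta$ are defined as in \eqref{sys}. Let $X$ be a solution with control $u$ and the same mass. We set $W=(y,z)=X-\widetilde X$ and
\[
\varepsilon=\|W(0)\|_*+\|u-\widetilde u\|_{L^2(Q)}+\|r\|_{L^{4/3}(0,T;H)}.
\]

\head{Proposition 2.1.} \textit{There is $C_T$, nondecreasing in $T$ and independent of the two solutions, such that}
\begin{equation}\label{stab}
\sup_{[0,T]}\|W\|_*^2+\int_0^T\big(\|y\|_V^2+\|z\|_H^2\big)+\int_Q\big(y^4+\widetilde\varphi^2y^2\big)+\|y\|_{L^{5/2}(Q)}^2\le C_T\varepsilon^2 .
\end{equation}
\textit{If $u=\widetilde u$ and $r=0$, then $\|W(t)\|_*\le e^{at}\|W(0)\|_*$.}

\head{Proof.} The scalar product in $\cH$ of the difference of the equations with $W$ is
\begin{equation}\label{id}
\begin{split}
\frac12\frac d{dt}\|W\|_*^2+\nu\|\nabla y\|_H^2&+\int_\Omega(\varphi^3-\widetilde\varphi^3)y+\|\Pi z-\gamma y\|_H^2\\
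&=\|y\|_H^2-(r,y)_H+(u-\widetilde u,z)_* .
\end{split}
\end{equation}
We have $(\varphi^3-\widetilde\varphi^3)y=y^2(3\widetilde\varphi^2+3\widetilde\varphi y+y^2)\ge\frac16(y^4+\widetilde\varphi^2y^2)$. By \eqref{interp},
\[
\|y\|_{L^4(0,T;H)}^2\le\sup_{[0,T]}\|y\|_*\,\|\nabla y\|_{L^2(Q)},
\]
so the term containing $r$ can be absorbed after integration in time. Then \eqref{interp} and Gronwall's lemma give all the assertions except the $L^{5/2}$ bound. That bound follows from $\int_\Omega|y|^{5/2}\le\|y\|_H^{7/4}\|y\|_{L^6}^{3/4}$, the embedding $V\subset L^6(\Omega)$ and H\"older's inequality in time, since $\frac7{16}+\frac38<1$. \cqd

\head{Proposition 2.2.} \textit{Let $r=0$, and let $h$ solve $h_t+Ah=u-\widetilde u$, $h(0)=z(0)$. Then, for every $\ell>0$,}
\begin{align}
\|W(T)-(0,h(T))\|_*&\le C_T\,\varepsilon^{3/4},\label{sub}\\
\|W(T)-(0,h(T))\|_*&\le C_T\,\varepsilon\,\Big(\ell^{-1}+\big|\{(t,x)\in Q:|\widetilde\varphi|\le\ell\}\big|^{1/10}\Big)^{1/2}.\label{freeze}
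\end{align}

\head{Proof.} By \eqref{heat}, $\|z(T)-h(T)\|_*\le\gamma\|y\|_{L^2(Q)}$. The first equation alone gives
\[
\frac d{dt}\|y\|_*^2\le2\big(\|y\|_H+\gamma\|z\|_H\big)\|y\|_H .
\]
We multiply this by $t$, integrate and use \eqref{stab}. Altogether,
\[
\|W(T)-(0,h(T))\|_*^2\le C_T\,\varepsilon\,\|y\|_{L^2(Q)} .
\]
Now $\|y\|_{L^2(Q)}\le C_T\|y\|_{L^4(Q)}\le C_T\varepsilon^{1/2}$, which proves \eqref{sub}. For \eqref{freeze} we use \eqref{stab} and
\[
\|y\|_{L^2(Q)}\le\ell^{-1}\|\widetilde\varphi y\|_{L^2(Q)}+|\{|\widetilde\varphi|\le\ell\}|^{1/10}\|y\|_{L^{5/2}(Q)} .
\]
\cqd

\subsection{The linearized system}

The linearization at $X_\infty$ is governed by the self-adjoint operator $\cA$ in $\cH_0$ associated with the closed form
\[
\mathfrak a(W,W)=\nu\|\nabla y\|_H^2+\int_\Omega F''(\varphi_\infty)y^2+\|\Pi z-\gamma y\|_H^2,\qquad W\in(V\times H)\cap\cH_0 .
\]
Its resolvent is compact, and $\cA\ge-a$ by \eqref{interp}. We fix
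\[
\lambda=a+4\kappa+1 .
\]
Let $P$ and $P_0$ be the spectral projections of $\cA$ and $A$ corresponding to the eigenvalues below $\lambda$, and let $P^\perp,P_0^\perp$ be the complementary projections. Given sensors $c_j$, we put
\[
\cC_0f=(\langle f,c_j\rangle)_{j\le J},\qquad \cC(y,z)=(\cC_0y,\cC_0z).
\]
The readings \eqref{io} determine $\cC X$. Parts (a) and (b) below follow the usual route from unique continuation to stabilizability (see \cite{BT}). Part (c) is needed for the global result.

\head{Proposition 2.3.} \textit{There are a finite dimensional space $U_0\subset C_c^\infty(\omega)$ and finitely many sensors in $\omega'$ such that:}

(a) \textit{no eigenvector of $\cA$ in $P\cH_0$ is orthogonal to $\{0\}\times U_0$, and no eigenfunction of $A$ in $P_0V'$ is orthogonal to $U_0$ in $V'$;}

(b) \textit{$\cC$ is injective on $P\cH_0$, and $\cC_0$ is injective on $P_0V'$;}

(c) \textit{$X_\infty$ is the only stationary solution $X\in\cH_m$ with $\cC X=\cC X_\infty$.}

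\head{Proof.} Stationary solutions are analytic in $\Omega$ by \cite{Mor}. Let $(y,z)$ be an eigenvector of $\cA$ with eigenvalue $\lambda'$, and set $\zeta=z-\gamma y$. For a suitable $f\in V$,
\[
\nu Ay=f-F''(\varphi_\infty)y+\gamma\zeta,\qquad Af=\lambda'y,\qquad A\zeta=\lambda'(\zeta+\gamma y).
\]
This is an elliptic system with analytic coefficients, so $y$ and $z$ are analytic in $\Omega$. Also $y\in D(A)\subset L^\infty(\Omega)$. If $(b,z)_*=0$ for all $b\in C_c^\infty(\omega)$, then $z=0$ by \eqref{uc}. The last equation gives $Ay=0$, whence $y=0$. Property \eqref{uc} applies to the eigenfunctions of $A$ as well. Only finitely many finite dimensional eigenspaces are involved, so finitely many $b$ suffice for (a).

Let $(c_j)_{j\ge1}\subset C_c^\infty(\omega')$ span a dense subspace of $L^2(\omega')$. An analytic function orthogonal to all the $c_j$ is zero. Hence (b) holds for all large $J$.

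Suppose that (c) fails for all large $J$, with stationary solutions $(\varphi_J,\sigma_J)\ne X_\infty$. Then $\varphi_J\ne\varphi_\infty$, since otherwise $\sigma_J-\sigma_\infty$ would be a nonzero constant, contrary to (b). Testing the stationary equation by $\varphi_J-m$ bounds $\varphi_J$ in $V$, hence in $H^2(\Omega)$. Along a subsequence, $\varphi_J$ converges uniformly to a stationary $\varphi_*$. The functions $y_J=(\varphi_J-\varphi_\infty)/\|\varphi_J-\varphi_\infty\|_H$ satisfy
\[
\nu Ay_J+\Pi\big((\varphi_J^2+\varphi_J\varphi_\infty+\varphi_\infty^2-1)y_J\big)=0,
\]
so they are bounded in $H^2(\Omega)$. A limit point $y$ has $\|y\|_H=1$, vanishes in $\omega'$, and solves the same equation with $\varphi_*$ in place of $\varphi_J$. It is therefore analytic, which is a contradiction. \cqd

By (a), (b) and Lemma A2, there are linear maps $K(s):\mathbb R^{2J}\to U_0$ and $K_0(s):\mathbb R^J\to U_0$, bounded in $s$ and zero for $s\ge1$, such that
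\begin{equation}\label{K}
\int_0^1e^{s\cA}P(0,K(s)\cC W)\,ds=-W,\qquad \int_0^1e^{sA}P_0K_0(s)\cC_0z\,ds=-z
\end{equation}
for $W\in P\cH_0$ and $z\in P_0V'$. Hence there is $C_0\ge1$ such that, for all $W\in\cH_0$,
\begin{equation}\label{C0}
\begin{gathered}
\Big\|PW+\int_0^1e^{s\cA}P(0,K(s)\cC W)\,ds\Big\|_*\le C_0\|P^\perp W\|_*,\\
\|W\|_*+\int_0^1e^{\lambda s}\|K(s)\cC W\|_*\,ds\le C_0\|W\|_* .
\end{gathered}
\end{equation}
We take $C_0$ so large that the same inequalities hold in $V'$ for $A,P_0,K_0,\cC_0$ and that, by (b),
\begin{equation}\label{obs}
\|h\|_*\le C_0\big(|\cC_0h|+\|P_0^\perp h\|_*\big)\qquad\text{for }h\in V'.
\end{equation}
Then we fix $\tau>1$ with $6C_0^2e^{-\tau}\le1$.

Let $\cM z=h(\tau)$, where $h_t+Ah=K_0(t)\cC_0z$ and $h(0)=z$. The inequalities just stated give $\|P_0\cM z\|_*\le C_0\|P_0^\perp z\|_*$ and $\|P_0^\perp\cM z\|_*\le C_0e^{-\lambda\tau}\|z\|_*$. Therefore
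\begin{equation}\label{M2}
\|\cM^2\|\le3C_0^2e^{-\lambda\tau}\le\tfrac12e^{-4\kappa\tau}.
\end{equation}
For sampled output feedback of linear heat equations, see also \cite{LLW}.

\subsection{The nonlinear system with small readings}

In this subsection $W=(y,z)=X-X_\infty$, with $X(0)\in\cH_m$.

\head{Proposition 2.4.} \textit{If $\varepsilon=\|W(0)\|_*+\|u\|_{L^2(Q)}\le1$, then on $[0,T]$}
\begin{gather}
(PW)_t+\cA PW=P(0,u)+f,\qquad\|f\|_{L^1(0,T;\cH)}\le C_T\varepsilon^2,\label{low}\\
\|P^\perp W(t)\|_*\le e^{-\lambda t}\Big(\|W(0)\|_*+\int_0^te^{\lambda s}\|u(s)\|_*\,ds\Big)+C_T\varepsilon^{5/4}.\label{high}
\end{gather}

\head{Proof.} Let $F_r(y)=y^3+3\varphi_\infty y^2$. For $W'=(y',z')$ in the form domain,
\[
(W_t,W')_*+\mathfrak a(W,W')+\int_\Omega F_r(y)y'=(u,z')_* .
\]
By \eqref{stab}, $\|F_r(y)\|_{L^1(Q)}\le C\int_Q(y^2+y^4)\le C_T\varepsilon^2$. The first components of the eigenvectors are bounded functions, so \eqref{low} follows.

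Next take $W'=P^\perp W$. Since $yF_r(y)\ge0$ for $|y|\ge3\|\varphi_\infty\|_{L^\infty}$, we have $yF_r(y)\ge-C|y|^{5/2}$ everywhere. Thus
\[
\frac12\frac d{dt}\|P^\perp W\|_*^2+\lambda\|P^\perp W\|_*^2\le\|u\|_*\|P^\perp W\|_*+C\int_\Omega|y|^{5/2}+C\|F_r(y)\|_{L^1}\|W\|_* .
\]
The time integral of the last two terms is at most $C_T\varepsilon^{5/2}$. The quadratic Gronwall lemma yields \eqref{high}. \cqd

A \emph{holding cycle} starting at $t_0$ consists in applying
\begin{equation}\label{hold}
u(t_0+s)=K(s)\,\cC W(t_0),\qquad0\le s<\tau .
\end{equation}

\head{Proposition 2.5.} \textit{There are $\delta\in(0,1]$ and $C_1\ge1$ with the following property. Perform $n$ consecutive holding cycles from any state in $\cH_m$, and set $N_i=\|W(i\tau)\|_*$, $\xi_i=\cC W(i\tau)$. If $|\xi_i|\le\delta$ for $0\le i<n$, then}
\[
N_n\le C_1e^{-\kappa n\tau}N_0 .
\]

\head{Proof.} By Proposition 2.1 we always have $N_{i+1}\le CN_i$. We examine small, large and intermediate states in turn.

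\subparagraph{Step 1.}
If $N_i$ is small, Proposition 2.4 and \eqref{C0} give
\begin{align*}
\|PW((i+1)\tau)\|_*&\le C_0e^{a\tau}\|P^\perp W(i\tau)\|_*+CN_i^2,\\
\|P^\perp W((i+1)\tau)\|_*&\le C_0e^{-\lambda\tau}N_i+CN_i^{5/4}.
\end{align*}
Applying this twice, we get $N_{i+2}\le3C_0^2e^{(a-\lambda)\tau}N_i+CN_i^{5/4}$. The coefficient of $N_i$ is at most $\frac12e^{-4\kappa\tau}$. So there is $\rho_0>0$ such that $N_i\le\rho_0$ implies $N_j\le Ce^{-\kappa(j-i)\tau}N_i$ for $j\ge i$.

\subparagraph{Step 2.}
Suppose that $|\xi_i|,|\xi_{i+1}|\le1$. The control in this cycle is then bounded by a constant. Let $h$ be the final value of the solution of the heat equation with this control and datum $z(i\tau)$. By \eqref{sub},
\[
\|W((i+1)\tau)-(0,h)\|_*\le C(1+N_i)^{3/4}.
\]
In particular $|\cC_0h|\le C(1+N_i)^{3/4}$. Moreover $\|P_0^\perp h\|_*\le e^{-\lambda\tau}N_i+C$. Now \eqref{obs} gives $N_{i+1}\le C_0e^{-\lambda\tau}N_i+C(1+N_i)^{3/4}$. Since $C_0e^{-\lambda\tau}\le\frac12e^{-\kappa\tau}$, there is $R_0$ such that
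\begin{equation}\label{large}
N_{i+1}\le\max\{e^{-\kappa\tau}N_i,\ R_0\}.
\end{equation}

\subparagraph{Step 3.}
We claim that, for some integer $k\ge1$, the conditions $N_0\le R_0$ and $|\xi_0|,\dots,|\xi_k|\le1/k$ imply $\min_{i\le k}N_i\le\rho_0$.

Otherwise we take a counterexample for every $k$. The controls tend to zero, and $N_i\le R_0$ for $i\le k$ by \eqref{large}. By \eqref{smooth}, a subsequence of the states at time $\tau$ converges in $\cH$. By Proposition 2.1, the solutions converge to a free solution $X$ on $[\tau,\infty)$ with
\[
\cC X(i\tau)=\cC X_\infty,\qquad \rho_0\le\|X(i\tau)-X_\infty\|_*\le R_0\qquad(i\ge1).
\]
Again by \eqref{smooth}, $(X(i\tau))_i$ has a limit point $X_*$. The energy identity gives $\int_{2\tau}^\infty\|X_t\|_*^2<\infty$, so $S(s)X_*=X_*$ for all $s\ge0$. Thus $X_*\ne X_\infty$ is stationary and $\cC X_*=\cC X_\infty$. This contradicts Proposition 2.3(c).

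We choose $\delta=1/k$. By \eqref{large}, the indices $i<n$ with $N_i>R_0$ form an initial segment, along which $N_i$ decreases by the factor $e^{-\kappa\tau}$ in each cycle. After at most $k+1$ further cycles, either the index $n$ is reached or Step 1 applies. Each of these cycles costs only a constant factor. \cqd

\section{Construction of a reference trajectory}

\subsection{Large trajectories with a prescribed end}

We say that $|\varphi_n|\to\infty$ \emph{in measure} if $|\{|\varphi_n|\le\ell\}|\to0$ for every $\ell$. We first show that the order parameter of a large free solution is large nearly everywhere. As in the Lebeau--Robbiano method \cite{LR}, a spectral inequality is played against dissipation.

\head{Proposition 3.1.} \textit{Let $X_n$ be free solutions on $[0,T]$ with $\overline{\varphi_n}=\overline{\sigma_n}=0$, such that $\|X_n(t)\|_*\to\infty$ for every $t\in(0,T)$. Then $|\varphi_n|\to\infty$ in measure on $Q$.}

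\head{Proof.} Fix $\ell,\beta>0$ and consider any free solution with zero means. We call a time $t$ \emph{bad} if $B_t=\{x:|\varphi(t,x)|\le\ell\}$ has measure at least $\beta$. Let $D=(\|\nabla\mu\|_H^2+\|\nabla\vartheta\|_H^2)^{1/2}$. The constants below may depend on $T,\ell,\beta$, but not on the solution.

\subparagraph{Step 1.}
Let $M\ge1$ and $D(s)\le M$ for some $s\in(0,T)$. By Lemma A1, $D\le CM$ on $[s,T]$. We test
\[
\nu A\varphi+\varphi^3-\varphi=\mu+\gamma\vartheta
\]
by $\varphi$ and by $A\varphi$. Since $\overline\varphi=0$, this gives
\[
\nu\|\nabla\varphi\|_H^2+\|\varphi\|_{L^4}^4\le\|\varphi\|_H^2+CM\|\varphi\|_H,\qquad
\nu\|A\varphi\|_H^2\le\|\nabla\varphi\|_H^2+CM\|\nabla\varphi\|_H .
\]
Hence, on $[s,T]$,
\begin{equation}\label{pow}
\|\varphi\|_{L^4}\le CM^{1/3},\quad\|\varphi\|_V\le CM^{2/3},\quad\|A\varphi\|_H\le CM^{5/6},\quad\|\sigma\|_V\le CM .
\end{equation}
Let $G=\frac\nu2\|\nabla\varphi\|_H^2+\int_\Omega F(\varphi)-\gamma(\vartheta,\varphi)_H$, so that $|G|\le CM^{4/3}$. From the energy identity \eqref{en} and $\langle\sigma_t,\vartheta\rangle=-\|\nabla\vartheta\|_H^2$ we obtain
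\[
G'+\|\nabla\mu\|_H^2=-\gamma\langle\vartheta_t,\varphi\rangle\le CM\|\varphi\|_V\le CM^{5/3}.
\]
So $\int_s^T\|\nabla\mu\|_H^2\le CM^{5/3}$. By Chebyshev's inequality,
\begin{equation}\label{mu}
\|\nabla\mu(t)\|_H\le M^{6/7}
\end{equation}
for all $t\in(s,T)$ outside a set of measure at most $CM^{-1/21}$.

\subparagraph{Step 2.}
Let $C_\beta$ and $\pi_\Lambda$ be as in Lemma A3, and put $\Lambda=(\log M)/(100C_\beta)$. Let $t$ be a bad time satisfying \eqref{mu} and $t-s\ge\Lambda^{-2}\log M$. We apply Duhamel's formula to $\sigma_t+A\sigma=\gamma A\varphi$ and use \eqref{pow}:
\begin{equation}\label{tail}
\|\sigma(t)-\pi_\Lambda\sigma(t)\|_V\le CMe^{-\Lambda^2(t-s)}+C\int_s^t\frac{\|A\varphi(s')\|_H}{\sqrt{t-s'}}\,ds'\le CM^{5/6}.
\end{equation}
On the other hand,
\[
\gamma\sigma+\overline\mu=-\Pi\mu+\nu A\varphi+\varphi^3+(\gamma^2-1)\varphi .
\]
At time $t$, the right-hand side has norm at most $CM^{6/7}$ in $L^2(B_t)$. By \eqref{tail}, the same is true of $\gamma\pi_\Lambda\sigma+\overline\mu$. This function lies in the range of $\pi_\Lambda$, so Lemma A3 gives
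\[
\|\nabla\pi_\Lambda\sigma(t)\|_H\le C\Lambda M^{1/100}M^{6/7}.
\]
Now $\frac67+\frac1{100}<\frac78$. In view of \eqref{pow}--\eqref{tail}, we conclude that $D(t)\le M^{7/8}$ whenever $M\ge M_0$, where $M_0$ is independent of the solution.

\subparagraph{Step 3.}
We let $s$ approach the infimum of the times at which $D\le M$. Since $\Lambda^{-2}\log M=C/\log M$, the first two steps show that
\[
\big|\{t\text{ bad}:M^{7/8}<D(t)\le M\}\big|\le\frac C{\log M}\qquad(M\ge M_0).
\]
Replacing $M$ by $M^{(8/7)^j}$ and summing over $j\ge1$, we get
\[
|\{t\text{ bad}:D(t)>M\}|\le C/\log M .
\]
For the given sequence, \eqref{pow} implies $D_n(t)\to\infty$ for each $t\in(0,T)$. Hence the measure of the set of bad times of $X_n$ tends to zero. It follows that $\limsup_n|\{|\varphi_n|\le\ell\}|\le\beta T$, and $\beta$ is arbitrary. \cqd

We fix $p\in C_c^\infty(\omega)$ with $\overline p=m$ and set $X^\sharp=(p,\gamma p)$. A control is called \emph{admissible} if it is bounded with values in a finite dimensional subspace of $C_c^\infty(\omega)$.

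\head{Proposition 3.2.} \textit{Let $T\ge3$, $\sigma_*\in V'$ and $\eta>0$. There are admissible controls $\widehat u_n$ whose solutions $\widehat X_n$, starting from $X^\sharp$, satisfy}
\[
|\widehat\varphi_n|\to\infty\ \text{\textit{in measure on }}(1,T)\times\Omega,\qquad
\limsup_{n\to\infty}\|\widehat X_n(T)-(p,\sigma_*)\|_*\le\eta .
\]

\head{Proof.} We first work at mass zero, where the system is odd.

\subparagraph{Step 1.}
Fix $n\ge1$. By \eqref{smooth}, the image under $S(1/n)$ of the closed ball of radius $n$ in $\cH_0$ is relatively compact. So there is an orthogonal projection $R_n$ of finite rank with $\|Y-R_nY\|_*\le1/n$ for all $Y$ in this image. Let $U_n\subset C_c^\infty(\omega)$ be a space of zero mean functions whose dimension is finite and larger than the rank of $R_n$.

For $b\in U_n$, let $X_b$ be the solution with $X_b(0)=0$ and control $1_{(0,1)}(t)\,b$. It is a continuous odd function of $b$. Set $t_n=T-1/n$. By \eqref{sub} with $\widetilde X=0$,
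\[
\|X_b(t_n)-(0,h_b)\|_*\le C\|b\|_H^{3/4},\qquad h_b=\int_0^1e^{-(t_n-s)A}b\,ds .
\]
The linear map $b\mapsto h_b$ is injective and $U_n$ is finite dimensional. Therefore
\[
O_n=\{b\in U_n:\|X_b(t_n)\|_*<n\}
\]
is bounded. It is also open and symmetric, and it contains $0$. By Lemma A4, there is $b\in\partial O_n$ with $R_nX_b(T)=0$. Let $u_n$ and $X_n$ be the corresponding control and solution. Then
\[
\|X_n(t_n)\|_*=n,\qquad\|X_n(T)\|_*\le1/n .
\]
By Proposition 2.1, $\|X_n(t)\|_*\ge e^{-aT}n$ for $1\le t\le t_n$. Proposition 3.1 shows that $|\varphi_n|\to\infty$ in measure on $(1,T)\times\Omega$.

\subparagraph{Step 2.}
We store the missing mass in $\omega$ and keep it there by adjusting the temperature. This is a variant of the elimination of a fictitious control (cf.\ \cite{GP}). The function
\[
r_n=\nu Ap+(\varphi_n+p)^3-\varphi_n^3-p
\]
belongs to $L^2(Q)$ and vanishes outside $(0,T)\times\omega$. We choose a finite sum $q_n$ of products of functions in $C_c^\infty(0,T)$ and $C_c^\infty(\omega)$ such that $\|r_n-\gamma q_n\|_{L^2(Q)}\le1/n$. For the pair
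\[
(\varphi_n+p,\ \sigma_n+\gamma p+q_n),
\]
the quantities $\vartheta$ and $\mu$ equal $\vartheta_n+q_n$ and $\mu_n+r_n-\gamma q_n$. So this pair is a solution with residual $r_n-\gamma q_n$ and admissible control
\[
u_n^1=u_n+\partial_tq_n+Aq_n .
\]
Let $X_n^1$ be the exact solution with this control and $X_n^1(0)=X^\sharp$. By Proposition 2.1, $X_n^1(T)\to X^\sharp$ and $\varphi_n^1-\varphi_n$ is bounded in $L^2(Q)$. In particular $|\varphi_n^1|\to\infty$ in measure on $(1,T)\times\Omega$.

\subparagraph{Step 3.}
The operator $L=\int_1^2e^{-(T-s)A}ds$ is self-adjoint and injective in $V'$. Its range consists of values at positive times of solutions of the heat equation, which are analytic in $\Omega$. By \eqref{uc}, $L(C_c^\infty(\omega))$ is dense in $V'$. We choose $g\in C_c^\infty(\omega)$ with $\|Lg+\gamma p-\sigma_*\|_*\le\eta$ and set
\[
\widehat u_n=u_n^1+1_{(1,2)}(t)\,g .
\]
Estimate \eqref{freeze} on $(1,T)$, with $\widetilde X=X_n^1$, gives $\widehat X_n(T)-X_n^1(T)\to(0,Lg)$. Finally, $\widehat\varphi_n-\varphi_n^1$ is bounded in $L^2(Q)$, so the divergence in measure persists. \cqd

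\subsection{Moving the order parameter by an oscillating temperature}

The cubic term converts fast oscillations into a displacement of the order parameter. This is the mechanism of Agrachev and Sarychev \cite{AS}, used for parabolic equations in \cite{Ner} and for the Cahn-Hilliard equation in \cite{HMT}. Here the oscillation comes from the initial temperature, and no force acts.

\head{Proposition 3.3.} \textit{Let $X_1\in\cH_m$ and $\eta>0$. There are $\sigma_*\in V'$ and $t_*\in(0,1]$ such that $\|S(t_*)(p,\sigma_*)-X_1\|_*\le\eta$.}

\head{Proof.} We begin with displacements of a special form.

\subparagraph{Step 1.}
Let $\varphi^0\in D(A)$, $\sigma^1\in V'$ and $g\in C^\infty(\overline\Omega)\cap D(A^2)$. We assume that one of the following cases occurs, and we choose accordingly a phase $\varrho$ and a smooth cutoff $\alpha$ equal to $1$ on the support of $g$.
\begin{itemize}
\item $g$ has compact support in $\Omega$. Then $\varrho=x_1$ and $\alpha\in C_c^\infty(\Omega)$.
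\item $g$ is supported in a collar of $\Gamma$ where the distance from $\Gamma$ is smooth. Then $\varrho$ is this distance, and $\alpha$ is supported in the collar and equals $1$ near $\Gamma$.
\end{itemize}
We claim that $S(t_1)(\varphi^0,\sigma^0)$ can be made arbitrarily close to $(\varphi^0-Ag,\sigma^1)$ by a choice of $\sigma^0\in V'$ and $t_1\in(0,\frac12]$.

Let $k$ be large. Below, $O(\cdot)$ refers to the $L^\infty(\Omega)$ norm, and the constants are independent of $k$, $t$ and $t_1$. If $c$ is a nonconstant monomial in $\alpha$ and $g$, and $1\le j\le6$, then $c\cos jk\varrho$ satisfies the Neumann condition. Since $|\nabla\varrho|=1$ on the support of $c$,
\begin{equation}\label{osc}
A(c\cos jk\varrho)=j^2k^2c\cos jk\varrho+O(k),\qquad\|c\cos jk\varrho\|_*\le C/k .
\end{equation}
The second formula follows from the first, because $\|Af\|_*=\|\nabla f\|_H$. We set
\[
\Psi=\alpha e^{-k^2t}\cos k\varrho+8ge^{-4k^2t}\cos2k\varrho,\qquad\psi(t)=k^{2/3}e^{-tA}\Psi(0).
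\]
By \eqref{osc}, $\Psi_t+A\Psi=O(ke^{-k^2t})$. The maximum principle gives
\begin{equation}\label{psi}
\psi=k^{2/3}\Psi+O(k^{-1/3}).
\end{equation}
Expanding the cube, we find
\[
\Psi^3=6ge^{-6k^2t}+\sum_{j=1}^6a_j\cos jk\varrho,
\]
where each $a_j$ is a cubic form in $\alpha e^{-k^2t}$ and $ge^{-4k^2t}$. We define
\[
\chi=-\sum_{j=1}^6\frac{a_j}{\nu j^2}\cos jk\varrho,\qquad
\widetilde\varphi=\varphi^0-(1-e^{-6k^2t})Ag+\Pi(\psi+\chi),
\]
\[
\widetilde\sigma=\frac\nu\gamma A\psi+e^{-tA}\sigma^1+\zeta,\qquad
\zeta_t+A\zeta=\gamma A\widetilde\varphi,\quad\zeta(0)=0 .
\]
Then $\widetilde\sigma_t+A\widetilde\vartheta=0$. By \eqref{osc} and \eqref{psi}, $\widetilde\varphi=k^{2/3}\Psi+O(1)$. Hence \eqref{heat} gives
\begin{equation}\label{zeta}
\|\zeta(t_1)\|_*+\|\zeta\|_{L^2(0,t_1;H)}\le C(t_1^{1/2}+k^{-1/3}).
\end{equation}
Up to errors bounded in $H$ by $C(1+k^{4/3}e^{-k^2t})$, formulas \eqref{osc} and \eqref{psi} also yield
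\begin{align*}
\cN\widetilde\varphi_t&=-6k^2e^{-6k^2t}\Pi g-\Pi\psi+\cN\chi_t\simeq-6k^2e^{-6k^2t}\Pi g,\\
\nu A\widetilde\varphi&\simeq\nu A\psi-k^2\sum_ja_j\cos jk\varrho,\\
\widetilde\varphi^3+(\gamma^2-1)\widetilde\varphi&\simeq k^2\Psi^3 .
\end{align*}
In the residual $r=\cN\widetilde\varphi_t+\Pi\widetilde\mu$, the term $\nu A\psi$ is cancelled by $-\gamma\widetilde\sigma$, and the other leading terms cancel each other. Thus
\[
\|r(t)\|_H\le C\big(1+k^{4/3}e^{-k^2t}+\|e^{-tA}\sigma^1\|_H+\|\zeta(t)\|_H\big).
\]
Since $e^{-tA}\sigma^1\in L^2(0,1;H)$, we obtain $\|r\|_{L^{4/3}(0,t_1;H)}\le C(t_1^{1/4}+k^{-1/6})$.

We take $\sigma^0=\widetilde\sigma(0)$ and note that $\|\widetilde\varphi(0)-\varphi^0\|_*\le Ck^{-1/3}$. For fixed $t_1$ and $k\to\infty$, both $\chi(t_1)$ and $\psi(t_1/2)$ tend to zero in $H$. Consequently $\psi(t_1)\to0$ in $D(A)$. By Proposition 2.1 and \eqref{zeta},
\[
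\limsup_{k\to\infty}\|S(t_1)(\varphi^0,\sigma^0)-(\varphi^0-Ag,\sigma^1)\|_*\le Ct_1^{1/4}+\|e^{-t_1A}\sigma^1-\sigma^1\|_* .
\]
The claim follows by taking $t_1$ small and then $k$ large.

\subparagraph{Step 2.}
By density, we may assume that $X_1=(p-Ag,\sigma^1)$, where $g$ is a finite combination of eigenfunctions of $A$. We write $g=g_1+g_2$, with $g_1\in C_c^\infty(\Omega)$ and $g_2$ supported in the collar. Both functions belong to $D(A^2)$. Step 1 provides a state $(p-Ag_1,\sigma')$ whose free evolution comes within $\eta/2$ of $X_1$ in a time at most $\frac12$. It then provides a state $(p,\sigma_*)$ whose free evolution comes within $e^{-a}\eta/2$ of $(p-Ag_1,\sigma')$ in a time at most $\frac12$. The last assertion of Proposition 2.1 completes the proof. \cqd

\section{Global feedback stabilization of the nonlinear system}

Let $T=1+2j\tau$ with an integer $j\ge1$. Let $\widehat u$ be an admissible control on $[0,T]$, and $\widehat X$ its solution starting from $X^\sharp$. A \emph{restart} lasts $T+1$ time units. With time counted from its beginning, it consists in applying
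\begin{equation}\label{restart}
u(t)=\begin{cases}
\widehat u(t),&0\le t<1,\\
\widehat u(t)+K_0(t-s_i)\,\cC_0\big(\sigma(s_i)-\widehat\sigma(s_i)\big),&s_i\le t<s_{i+1},\ 0\le i<2j,\\
0,&T\le t<T+1,
\end{cases}
\end{equation}
where $s_i=1+i\tau$. Apart from the readings, this uses only $\widehat u$ and the finitely many vectors $\cC_0\widehat\sigma(s_i)$, which are fixed in advance.

\head{Proposition 4.1.} \textit{There is a constant $C_2$ such that, for every $j\ge1$, the control $\widehat u$ can be chosen so that the restart satisfies}
\[
\|X(T+1)-X_\infty\|_*\le C_2e^{-2\kappa T}\big(1+\|X(0)-X_\infty\|_*\big)\qquad\text{\textit{for all }}X(0)\in\cH_m .
\]

\head{Proof.} Let $\eta=e^{-2\kappa T}$. Since $X_\infty$ is stationary, Propositions 3.3 and 2.1 give $\sigma_*$ with $\|S(1)(p,\sigma_*)-X_\infty\|_*\le e^a\eta$. We take $\widehat u=\widehat u_n$ from Proposition 3.2 and set $W=(y,z)=X-\widehat X_n$. Estimate \eqref{freeze}, applied on $[s_i,s_{i+1}]$ with $\widetilde X=\widehat X_n$, gives
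\[
\|W(s_{i+1})-(0,\cM z(s_i))\|_*\le\varepsilon_n\|W(s_i)\|_*,
\]
where $\varepsilon_n\to0$ does not depend on $X(0)$. By \eqref{M2}, we can fix $n$ so large that
\[
\|W(s_{i+2})\|_*\le e^{-4\kappa\tau}\|W(s_i)\|_*\quad(0\le i\le2j-2),\qquad\|\widehat X_n(T)-(p,\sigma_*)\|_*\le2\eta .
\]
Also $\|W(1)\|_*\le e^a\|X(0)-X^\sharp\|_*$. Therefore
\[
\|X(T+1)-X_\infty\|_*\le e^{2a}e^{-2\kappa(T-1)}\|X(0)-X^\sharp\|_*+3e^a\eta,
\]
which is the assertion. \cqd

The constants $\delta$, $C_1$ and $C_2$ do not depend on $j$. We fix $j$ so large that
\begin{equation}\label{T}
C_1C_2\big(1+\|\cC\|/\delta\big)e^{-2\kappa T}\le e^{-\kappa(T+1)} .
\end{equation}
The heaters are a basis of the finite dimensional space spanned by $U_0$ and the values of $\widehat u$. The feedback is the following rule, applied at decision times $0=t_0<t_1<\cdots$.
\begin{itemize}
\item If $|\cC(X(t_i)-X_\infty)|\le\delta$, perform the holding cycle \eqref{hold} and set $t_{i+1}=t_i+\tau$.
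\item Otherwise, perform the restart \eqref{restart} and set $t_{i+1}=t_i+T+1$.
\end{itemize}
Switching between a local and a global output controller is a known device in finite dimension; see \cite{PT}.

\head{Theorem 4.2.} \textit{For every $X(0)\in\cH_m$, the closed loop solution undergoes only finitely many restarts, and $W=X-X_\infty$ satisfies}
\begin{equation}\label{main}
\|W(t)\|_*+\|u(t)\|_H\le Ce^{-\kappa t}\|W(0)\|_*\qquad(t\ge0),
\end{equation}
\textit{with $C$ independent of $X(0)$. If $\|X(0)\|_{H^1\times H^{1/2}}\le R$, then also}
\begin{equation}\label{main2}
\|W(t)\|_{H^1\times H^{1/2}}\le C_Re^{-\kappa t}\|W(0)\|_{H^1\times H^{1/2}}\qquad(t\ge0).
\end{equation}

\head{Proof.} We prove \eqref{main} first and then deduce \eqref{main2} from it.

\subparagraph{Step 1.}
Let $N_i=\|W(t_i)\|_*$. If a restart begins at $t_i$, then $1\le\|\cC\|N_i/\delta$. Proposition 4.1 and \eqref{T} give
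\[
N_{i+1}\le C_1^{-1}e^{-\kappa(t_{i+1}-t_i)}N_i .
\]
If only holding cycles are performed between $t_i$ and $t_{i'}$, Proposition 2.5 gives $N_{i'}\le C_1e^{-\kappa(t_{i'}-t_i)}N_i$. Each restart thus compensates the factor $C_1$ of the holding cycles preceding it, and
\[
N_i\le C_1e^{-\kappa t_i}N_0\qquad\text{for all }i .
\]
In particular the readings eventually stay below $\delta$, so the restarts cease.

On $[t_i,t_{i+1})$, finitely many applications of Proposition 2.1 bound $\|W\|_*+\|u\|_H$. The bound is $CN_i$ in a holding cycle and $C(1+N_i)$ in a restart. In the latter case $1\le\|\cC\|N_i/\delta$. This proves \eqref{main}.

\subparagraph{Step 2.}
Let $\|X(0)\|_{H^1\times H^{1/2}}\le R$. We use the second inequality in \eqref{smooth} on $[0,1]$ and the first one on $[t-1,t]$. Together with \eqref{main}, they give $\|y(t)\|_V\le C_R$ for all $t$. Write $|f|_s=\|A^{s/2}\Pi f\|_H$. The embedding $V\subset L^6(\Omega)$ yields
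\[
|F'(\varphi)-F'(\varphi_\infty)|_1\le C(1+\|y\|_V^2)\,|y|_2\le C_R|y|_2 .
\]
On bounded time intervals, $\mu$ and $\vartheta$ are square integrable with values in $V$. By elliptic regularity and the last inequality, so is $Ay$. We may therefore test the equation for $y$ by $Ay$, and the linear equation for $z$ by $A^{1/2}z$. For $Y=|y|_1^2+|z|_{1/2}^2$ we obtain
\[
Y'+\nu|y|_3^2+2|z|_{3/2}^2\le C_R\big(|y|_2^2+|z|_1^2+\|u\|_H^2\big).
\]
We add $4\kappa Y$ to both sides. Then we interpolate the norms of $y$ and $z$ on the right between $\|W\|_*$ and $|y|_3$, $|z|_{3/2}$. This gives
\[
Y'+4\kappa Y\le C_R\big(\|W\|_*^2+\|u\|_H^2\big)\le C_Re^{-2\kappa t}\|W(0)\|_*^2 .
\]
Integration, together with $|\overline z|\le\|W\|_*$, proves \eqref{main2}. \cqd

\head{Proof of Theorem 1.1.} The map $(\varphi,\theta)\mapsto(\varphi,\sigma)$ is an isomorphism of $V'\times V'$ and of $H^1\times H^{1/2}$. Since $\tau>1$, the rule above is a sampled output feedback. Thus \eqref{weak} and \eqref{strong} are \eqref{main} and \eqref{main2}. \cqd

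\head{Proof of Theorem 1.2.} By Proposition 2.3(a) and Lemma A2, there is a linear map $K_1:P\cH_0\to U_0$ such that the solutions of $Z_t+\cA Z=P(0,K_1Z)$ in $P\cH_0$ satisfy $\|Z(t)\|_*\le Ce^{-\lambda t}\|Z(0)\|_*$. We take $u=K_1PW$. The closed loop system is well posed by Lemma A1. Let $N=\|W(0)\|_*$. By \eqref{id} and Gronwall's lemma, $\|W\|_*+\|u\|_H\le C_TN$ on any $[0,T]$. For small $N$, Proposition 2.4 gives first $\|PW(t)\|_*\le Ce^{-\lambda t}N+C_TN^2$ and then
\[
\|W(T)\|_*\le C(1+T)e^{-\lambda T}N+C_TN^{5/4}.
\]
We choose $T$ large and then restrict $N$ so that the right-hand side is at most $e^{-\kappa T}N$. Iteration gives \eqref{main}, and Step 2 of the proof of Theorem 4.2 gives \eqref{main2}. \cqd

\head{Remark 4.3.} Both kinds of readings are needed in Theorem 1.1. By \eqref{weak}, the feedback returns $u=0$ as long as the readings are those of the target. Readings of $\varphi$ alone do not distinguish the target from the stationary solution $(\varphi_\infty,\theta_\infty+1)$. If $\varphi_\infty$ is not constant, readings of $\theta$ alone do not distinguish it from $(m,\theta_\infty)$.

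\head{Remark 4.4.} Suppose that a source $v$ is allowed in the phase equation, as in \cite{BCGM}, and that the initial mass is known. Then \eqref{mass} can be restored before the feedback is started. It suffices to apply $v=(m-\overline{\varphi_0})b_0$ for one time unit, where $b_0\in C_c^\infty(\omega)$ has mean one.

\section{Appendix}

We collect here the known results used above. For $X\in(V\times H)\cap\cH_m$ let
\[
E(X)=\int_\Omega\Big(\frac\nu2|\nabla\varphi|^2+F(\varphi)+\frac12|\Pi(\sigma-\gamma\varphi)|^2\Big),
\]
and let $E=+\infty$ elsewhere in $\cH_m$. Bounded subsets of $\cH_m$ on which $E$ is bounded are bounded in $V\times H$, hence relatively compact in $\cH$.

\head{Lemma A1.} \textit{For $X(0)\in\cH_m$ and $u\in L^2(Q)$, system \eqref{sys} has a unique solution with}
\begin{equation}\label{reg}
X\in C([0,T];\cH_m)\cap H^1_{\rm loc}((0,T];\cH)\cap L^2(0,T;V\times H),\qquad\varphi\in L^4(Q).
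\end{equation}
\textit{The function $E(X)$ is locally absolutely continuous on $(0,T]$, and}
\begin{equation}\label{en}
\frac d{dt}E(X)+\|X_t\|_*^2=(u,\sigma_t)_*,
\end{equation}
\begin{equation}\label{smooth}
\begin{gathered}
tE(X(t))\le C_T\big(1+\|X(0)\|_*^2+\|u\|_{L^2(Q)}^2\big),\\
E(X(t))+\frac12\int_0^t\|X_t\|_*^2\le E(X(0))+C\|u\|_{L^2(Q)}^2 .
\end{gathered}
\end{equation}
\textit{If $u=0$, then $\varphi(t)\in D(A)$ and $\mu(t),\vartheta(t)\in V$ for all $t>0$. In this case $D=(\|\nabla\mu\|_H^2+\|\nabla\vartheta\|_H^2)^{1/2}$ equals $\|X_t\|_*$ a.e., and $e^{-at}D(t)$ is nonincreasing. Existence and uniqueness persist if $u$ is a Lipschitz function of $X\in\cH_m$ with values in $H$.}

\head{Proof.} By \eqref{interp}, $E+\frac a2\|\cdot\|_*^2$ is convex. It is lower semicontinuous, with dense domain in the affine Hilbert space $\cH_m$. The gradient of $E$ is $(A\mu,A\vartheta)$, defined where $\mu,\vartheta\in V$. The assertions are therefore the standard properties of gradient flows of convex functionals with a Lipschitz perturbation \cite[Chapter III]{Bre}. \cqd

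\head{Lemma A2} (Kalman, Hautus; see \cite[Chapters 3 and 5]{Son}). \textit{Let $L$ be a symmetric operator on a finite dimensional Euclidean space $Z$, and let $B:U\to Z$ be linear. Assume that no eigenvector of $L$ is orthogonal to the range of $B$. Then $u\mapsto\int_0^1e^{sL}Bu(s)\,ds$ maps $C([0,1];U)$ onto $Z$. Moreover, for each $\lambda>0$ there is a linear map $K_1:Z\to U$ with $\|e^{t(BK_1-L)}\|\le Ce^{-\lambda t}$ for $t\ge0$.}

\head{Lemma A3} (Burq and Moyano \cite[Theorem 1]{BM}). \textit{Let $\pi_\Lambda$ be the spectral projection of $A$ corresponding to the eigenvalues in $[0,\Lambda^2]$. For each $\beta>0$ there is $C_\beta\ge1$ such that}
\[
\|\pi_\Lambda f\|_H\le C_\beta e^{C_\beta\Lambda}\|\pi_\Lambda f\|_{L^1(B)}
\]
\textit{for all $f\in H$, all $\Lambda>0$ and all measurable $B\subset\Omega$ with $|B|\ge\beta$.}

\head{Lemma A4} (Borsuk--Ulam; see \cite[Section 4]{Dei}). \textit{Let $O\subset\mathbb R^n$ be bounded, open and symmetric, with $0\in O$. Every continuous odd map from $\partial O$ to $\mathbb R^k$, $k<n$, has a zero.}

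\begin{thebibliography}{99}
\bibitem{AS} A. A. Agrachev, A. V. Sarychev, Navier-Stokes equations: controllability by means of low modes forcing, J. Math. Fluid Mech. 7 (2005), 108--152.
\bibitem{ABDK} F. Ammar-Khodja, A. Benabdallah, C. Dupaix, I. Kostin, Controllability to the trajectories of phase-field models by one control force, SIAM J. Control Optim. 42 (2003), 1661--1680.
\bibitem{AFR} B. Azmi, M. Fritz, S. S. Rodrigues, Stabilization to trajectories of nonisothermal Cahn-Hilliard equations, ESAIM Control Optim. Calc. Var. 31 (2025), article 81.
\bibitem{BT} M. Badra, T. Takahashi, On the Fattorini criterion for approximate controllability and stabilizability of parabolic systems, ESAIM Control Optim. Calc. Var. 20 (2014), 924--956.
\bibitem{BCGM} V. Barbu, P. Colli, G. Gilardi, G. Marinoschi, Feedback stabilization of the Cahn-Hilliard type system for phase separation, J. Differential Equations 262 (2017), 2286--2334.
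\bibitem{Bre} H. Brezis, Op\'erateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert, North-Holland, 1973.
\bibitem{BM} N. Burq, I. Moyano, Propagation of smallness and control for heat equations, J. Eur. Math. Soc. 25 (2023), 1349--1377; arXiv:1912.07402.
\bibitem{Cag} G. Caginalp, Conserved-phase field system: implications for kinetic undercooling, Phys. Rev. B 38 (1988), 789--791.
\bibitem{CGM} P. Colli, G. Gilardi, I. Munteanu, Stabilization of a linearized Cahn-Hilliard system for phase separation by proportional boundary feedbacks, arXiv:1811.12662.
\bibitem{Cor} J.-M. Coron, Control and Nonlinearity, American Mathematical Society, 2007.
\bibitem{Dei} K. Deimling, Nonlinear Functional Analysis, Springer, 1985.
\bibitem{EFKR} H. Egger, M. Fritz, K. Kunisch, S. S. Rodrigues, On feedback stabilisation for the Cahn-Hilliard equation and its numerical approximation, arXiv:2504.21150.
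\bibitem{GP} M. Gonz\'alez-Burgos, R. P\'erez-Garc\'{\i}a, Controllability results for some nonlinear coupled parabolic systems by one control force, Asymptot. Anal. 46 (2006), 123--162.
\bibitem{HMT} V. Hern\'andez-Santamar\'{\i}a, S. Majumdar, L. de Teresa, Global controllability of the Cahn-Hilliard equation, arXiv:2512.12562.
\bibitem{LR} G. Lebeau, L. Robbiano, Contr\^ole exact de l'\'equation de la chaleur, Comm. Partial Differential Equations 20 (1995), 335--356.
\bibitem{LLW} H. Liu, P. Lin, G. Wang, Output feedback stabilization for heat equations with sampled-data controls, arXiv:1807.01220.
\bibitem{M1} G. Marinoschi, A note on the feedback stabilization of a Cahn-Hilliard type system with a singular logarithmic potential, in: Springer INdAM Series 22, Springer, 2017, 357--377.
\bibitem{M2} G. Marinoschi, Internal feedback stabilization of a Cahn-Hilliard system with viscosity effects, Pure Appl. Funct. Anal. 3 (2018), 107--135.
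\bibitem{Mor} C. B. Morrey, On the analyticity of the solutions of analytic non-linear elliptic systems of partial differential equations, I, Amer. J. Math. 80 (1958), 198--218.
\bibitem{Ner} V. Nersesyan, Approximate controllability of nonlinear parabolic PDEs in arbitrary space dimension, arXiv:1901.04890.
\bibitem{PT} C. Prieur, A. R. Teel, Uniting local and global output feedback controllers, IEEE Trans. Automat. Control 56 (2011), 1636--1649.
\bibitem{Son} E. D. Sontag, Mathematical Control Theory, 2nd ed., Springer, 1998.
\end{thebibliography}

\end{document}
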